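\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\begin{center}
{\Large Optimal drift estimation for non-ergodic Ornstein-Uhlenbeck processes with a band of unstable modes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small\noindent{\bf Abstract}: We observe on $[0,T]$ one scalar coordinate of a Hilbert space Ornstein-Uhlenbeck process $dU_t=AU_tdt+d\mathbf G_t$ with $A$ self-adjoint, and we estimate its growth rate $\theta>0$. The coordinates of the noise are independent copies of a non-degenerate Gaussian process $G$ with polynomially bounded variance. If $\theta$ is an isolated eigenvalue and the rest of the observed spectrum ends at $\beta\in(0,\theta)$, the least squares estimator has error $e^{-(\theta-\beta)T+o(T)}$. If $\theta$ is a power-law edge of continuous spectrum, with exponent at least $-1/2$, its error is of order $1/T$. We construct one estimator, using no knowledge of $A$ or $G$, whose errors in these two cases are at most $e^{-\sqrt{\theta^2-\beta^2}\,T+o(T)}$ and $O_P(T^{-2})$. Both rates are optimal when the unstable continuous spectrum is a band starting at zero with a power-law density, and $G$ is a fractional, sub-fractional or bifractional Brownian motion. In the edge case the local experiments then converge to an explicit experiment of Bessel type which does not depend on $G$, and this gives the exact local minimax constant. The results apply to the unstable stochastic heat equation on $\R^d$ observed through a single sensor.}

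\section{Introduction}
A non-ergodic linear system reveals its growth rate very quickly. For the scalar equation
\begin{equation}\label{scalar}
X_0=0,\qquad dX_t=\theta X_tdt+dG_t,\qquad\theta>0,
\end{equation}
and many Gaussian noises $G$, the least squares estimator (LSE)
\begin{equation}\label{LSE}
\widetilde\theta_T=\frac{X_T^2}{2\int_0^TX_t^2dt}
\end{equation}
has an error of order $e^{-\theta T}$. We ask what accuracy is possible when the system has infinitely many unstable modes and there is still only one sensor. The related literature falls into three groups.
\begin{description}
\item{- } Scalar equations: The LSE was studied in \cite{BEO} for fractional Brownian motion with $H>\frac12$. El Machkouri, Es-Sebaiy and Ouknine \cite{EEO}, whose paper is our starting point, treat H\"older continuous Gaussian noises with polynomially bounded variance. They obtain strong consistency and, under two further covariance conditions, a Cauchy limit at rate $e^{\theta T}$. See \cite{Lu} for other noises and \cite{Tan} for maximum likelihood.
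\item{- } Finite-dimensional systems: Finitely many explosive roots are allowed in \cite{BL}, \cite{LL} and \cite{FTM}. Efficient estimation with a hidden coordinate is obtained in \cite{GG} for a stable system.
\item{- } Stochastic partial differential equations: In \cite{HR} and \cite{AR} the time horizon is fixed, and the information comes from an increasing spatial resolution.
\end{description}

Let $A$ be a self-adjoint operator, bounded above, on a separable Hilbert space. Let $\mathbf G$ be a cylindrical noise whose coordinates in an orthonormal basis are independent copies of $G$. We consider
\begin{equation}\label{model}
U_0=0,\qquad dU_t=AU_tdt+d\mathbf G_t,\qquad X_t=\langle U_t,v\rangle,
\end{equation}
where $v$ is a fixed vector and only $\{X_t,\ t\le T\}$ is observed. Let $X^\lambda$ be the solution of (\ref{scalar}) with drift $\lambda\in\R$. By the spectral theorem, $X$ is the centered Gaussian process with covariance
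\begin{equation}\label{cov}
E(X_sX_t)=\int E\left(X^\lambda_sX^\lambda_t\right)\mu(d\lambda),
\end{equation}
where $\mu$ is the spectral measure of $A$ at $v$. We take (\ref{cov}) as the definition of the model, and we estimate
\[\theta=\max\operatorname{supp}\mu>0.\]
Equation (\ref{scalar}) is the case $\mu=\delta_\theta$. Covariances of the form (\ref{cov}) also arise by aggregating autoregressions with random coefficients \cite{Zaf}. The process $X$ always solves an equation of the form (\ref{scalar}), with noise $X_t-\theta\int_0^tX_sds$. The variance of this noise grows exponentially as soon as $\mu$ charges $(0,\theta)$, so the results of \cite{EEO} do not apply.

We find the error of the LSE (Theorem \ref{thLSE}) and construct a better estimator $\widehat\theta_T$, which depends neither on $\mu$ nor on $G$ (Theorem \ref{thup}). For every non-degenerate $G$ with polynomially bounded variance, the errors are as follows.
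\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
& $\widetilde\theta_T$ (exact order)& $\widehat\theta_T$ (upper bound)\\\hline
$\theta$ isolated, next point $\beta\in(0,\theta)$ & $e^{-(\theta-\beta)T+o(T)}$ & $e^{-\sqrt{\theta^2-\beta^2}\,T+o(T)}$\\
density $\sim c_0(\theta-\lambda)^\alpha$, $\alpha\ge-\frac12$ & $T^{-1}$ & $T^{-2}$
\end{tabular}
\end{center}
Theorem \ref{thlow} shows that the last column cannot be improved, even if $G$ is known and $\mu$ is known up to a translation. It needs two more assumptions: the unstable continuous spectrum is a band with a power-law density, and $G$ is a fractional integral or derivative of a process comparable to Brownian motion. In the second row the same theorem identifies the limit experiment, which depends only on $\alpha$. Theorem \ref{thminimax} deduces the exact minimax constant. We know of no earlier determination of these rates.

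The improvement resembles that of the Lanczos method over the power method \cite{KW}. Here, however, the data are scalar and noisy, and the lower bounds concern all estimators. We filter the path so that its response to the mode $\lambda$ is a prescribed entire function of $T^2(b^2-\lambda^2)$, where $b$ is a trial value. This shift of $\lambda^2$ is the one behind classical transmutation operators \cite{Mar}. We also use an infinite product of Ingham \cite{Ing} and the method of intersecting intervals of \cite{Lep} and \cite{GN}. Our compactness argument at the edge is modelled on Lubinsky's approach to hard-edge universality \cite{Lub}.

\medskip
\noindent{\bf Examples.}

\emph{\underline{Fractional, sub-fractional and bifractional Brownian motions}}:\\
These three noises satisfy all our assumptions on $G$, for all $H,K\in(0,1)$ (Sections 3.1--3.3).

\emph{\underline{Stochastic heat equation}}:\\
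Take $A=\Delta+\theta$ on $L^2(\R^d)$, one of these noises, and for instance a Gaussian kernel $v$. The LSE of the reaction coefficient $\theta$ has rate $T$, while the optimal rate is $T^2$ in every dimension (Section 3.4).

\section{Asymptotic behavior of the estimators}
Throughout, $G$ is a continuous centered Gaussian process on $(\Omega,\mathcal F,P)$, and $\mu$ is a finite measure with $\theta=\max\operatorname{supp}\mu\in(0,\infty)$. The $L^2$ norm of a random variable is written $\|\cdot\|$. The positive constants $c,C$ do not depend on $T\ge1$, and $\asymp$ means comparable up to such constants. Put
\[X^\lambda_t=G_t+\lambda\int_0^te^{\lambda(t-s)}G_sds\quad(\lambda\in\R),\qquad
\xi_\lambda=\lambda\int_0^\infty e^{-\lambda s}G_sds\quad(\lambda>0).\]
Our standing assumptions on the noise are:
\begin{itemize}
\item[$(\mathcal H1)$] There is $\gamma>0$ such that $\|G_t\|\le Ct^\gamma$ for all $t\ge0$.
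\item[$(\mathcal H2)$] $\|\xi_\lambda\|>0$ for all $\lambda>0$.
\end{itemize}
For $\lambda>0$ we have $X^\lambda_t-\xi_\lambda e^{\lambda t}=G_t-\lambda\int_0^\infty e^{-\lambda s}G_{t+s}ds$. Hence $(\mathcal H1)$ gives
\begin{equation}\label{basic}
\|X^\lambda_t\|\le Ct^\gamma e^{\max(\lambda,0)t},\qquad
\|\xi_\lambda\|\le C\lambda^{-\gamma},\qquad
\|X^\lambda_t-\xi_\lambda e^{\lambda t}\|\le C(t+1/\lambda)^\gamma,
\end{equation}
the first bound for all $\lambda$ and the other two for $\lambda>0$.

Let $I$ be an isonormal Gaussian process on $\mathfrak H=L^2(\mu;L^2(\Omega))$. We write $I(Y_\lambda)$ for the image of $\lambda\mapsto Y_\lambda$, so that $\|I(Y_\lambda)\|^2=\int\|Y_\lambda\|^2\mu(d\lambda)$. We realize (\ref{cov}) as a measurable version of the mean-square continuous process $X_t=I(X^\lambda_t)$. For $\vartheta>0$, let $P^T_\vartheta$ be the law of $X$ on $L^2(0,T)$ when $\mu$ is translated by $\vartheta-\theta$.

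We distinguish two types of spectrum.
\begin{itemize}
\item[$(\mathcal S1)$] (Gap.) The point $\theta$ is isolated in $\operatorname{supp}\mu$. Then $\beta$ denotes the largest point of $\{0\}\cup(\operatorname{supp}\mu\setminus\{\theta\})$, and $\kappa=\sqrt{\theta^2-\beta^2}$.
\item[$(\mathcal S2)$] (Edge.) Near $\theta$, the measure $\mu$ has a density asymptotic to $c_0(\theta-\lambda)^\alpha$ as $\lambda\uparrow\theta$, with $c_0>0$ and $\alpha\ge-\frac12$. Then we set $\beta=\theta$.
\end{itemize}
Each of them implies the doubling condition
\begin{equation}\label{doubling}
\mu([\theta-2r,\theta])\le C\mu([\theta-r,\theta])\quad\mbox{for all }r>0.
\end{equation}

\subsection{The least squares estimator}
\begin{theorem}\label{thLSE}
Suppose that $G$ satisfies $(\mathcal H1)$ and $(\mathcal H2)$, and let $T\to\infty$.
\begin{itemize}
\item[(i)] Under $(\mathcal S1)$ with $\beta>0$, $\ T^{-1}\log|\widetilde\theta_T-\theta|\to-(\theta-\beta)$ in probability.
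\item[(ii)] Under $(\mathcal S2)$, with $\mathcal C(1)$ a standard Cauchy variable,
\[T(\widetilde\theta_T-\theta)\overset{\rm law}{\longrightarrow}-\frac{\alpha+1}2+\frac{\sqrt{\alpha+1}}2\,\mathcal C(1).\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Write $X_t=\xi e^{\theta t}+Y_t$, where $\xi=I(\xi_\theta1_{\{\lambda=\theta\}})$ is a non-degenerate Gaussian variable. By (\ref{basic}), $\|Y_t\|\le C(1+t)^\gamma e^{\beta t}$. Therefore $2\theta e^{-2\theta T}\int_0^TX_t^2dt\to\xi^2$ in probability, and
\[X_T^2-2\theta\int_0^TX_t^2dt=2\xi L_T+O_P(T^{2\gamma}e^{2\beta T}),\qquad L_T=e^{\theta T}Y_T-2\theta\int_0^Te^{\theta t}Y_tdt.\]
We have $\|L_T\|\le CT^\gamma e^{(\theta+\beta)T}$. For $\lambda\in[\beta/2,\beta]$, the $\lambda$-component of $L_T$ equals $-\frac{\theta-\lambda}{\theta+\lambda}\xi_\lambda e^{(\theta+\lambda)T}$ up to an error of norm $O(T^\gamma e^{\theta T})$. Since $\beta\in\operatorname{supp}\mu$, it follows that $T^{-1}\log\|L_T\|\to\theta+\beta$. As $L_T$ is centered Gaussian, $T^{-1}\log|L_T|$ has the same limit in probability. This proves (i).

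(ii) The process $Y_t=I(\xi_\lambda e^{-(\theta-\lambda)t}1_{\{\lambda\ge\theta/2\}})$ is smooth in mean square, and
\[\|X_t-e^{\theta t}Y_t\|\le C(1+t)^\gamma e^{\theta t/2},\qquad\|Y^{(j)}_t\|^2\le C(1+t)^{-\alpha-1-2j}\quad(j=0,1,2).\]
Integrating by parts twice, we get, with remainders measured in $L^1$,
\[e^{-2\theta T}X_T^2=Y_T^2+O(T^{-\alpha-3}),\qquad 2\theta e^{-2\theta T}\int_0^TX_t^2dt=Y_T^2-\frac{Y_TY_T'}\theta+O(T^{-\alpha-3}).\]
The covariance matrix of $T^{(\alpha+1)/2}(Y_T,-TY_T')$ converges to a positive multiple of $\left(\int_0^\infty x^{\alpha+i+j}e^{-2x}dx\right)_{i,j=0,1}$. Thus $T(\widetilde\theta_T-\theta)=TY_T'/Y_T+o_P(1)$. The entries of the limit matrix are proportional to $1$, $\frac{\alpha+1}2$ and $\frac{(\alpha+1)(\alpha+2)}4$, which gives the stated law for the ratio.
\end{proof}

\subsection{A faster estimator: strong consistency and rates}
Let $\mathcal P$ be the space of entire functions $f$, real on $\R$, such that
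\begin{equation}\label{type}
|f(z)|\le C_\varepsilon e^{(1+\varepsilon)\sqrt{|z|}}\quad\mbox{for every }\varepsilon>0,
\end{equation}
and $x^nf(x)\to0$ as $x\to+\infty$ for every $n$. For $f\in\mathcal P$ and $y\in\R$, define a filter and a statistic by
\[\phi_{f,y}(t)=\frac2\pi\int_0^\infty\omega f(y+T^2\omega^2)\sin(\omega t)d\omega,\qquad S_f(y)=\int_0^T\phi_{f,y}(t)X_tdt.\]
We use the three functions $p$, $p^2$ and $q$, where
\[p(z)=\prod_{j\ge1}\frac{\sin(b_j\sqrt z)}{b_j\sqrt z},\qquad b_j=\frac3{\pi^2j^2},\qquad q(z)=zp(z)^2.\]

The estimator is built in two steps, both aimed at $y_0=T^2\theta^2$. First, put $\tau_T=\exp(-T^{1/3})$ and let $\widehat y$ be the largest integer $y\in[0,T^3]$ such that
\begin{equation}\label{test}
|S_{p^2}(y)|>|S_p(y)|+\tau_T,
\end{equation}
with $\widehat y=0$ if there is none. Second, for integer $T$ and $l=0,\dots,T^2$, consider the closed intervals
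\[\mathcal I_l=\left\{y\in\R:\ \left|S_q(l^2)+(y-l^2)S_{p^2}(l^2)\right|\le e^{\sqrt T}\right\}.\]
Take the smallest $k\in\{0,\dots,T^2+1\}$ for which $[\widehat y,\widehat y+2]\cap\bigcap_{k\le l\le T^2}\mathcal I_l$ is not empty, and let $y^*$ be the smallest point of this set. We define
\[\widehat\theta_T=\sqrt{y^*}/T,\]
and $\widehat\theta_T=\widehat\theta_{\lfloor T\rfloor}$ if $T$ is not an integer.

\begin{theorem}\label{thup}
Suppose that $G$ satisfies $(\mathcal H1)$ and $(\mathcal H2)$.
\begin{itemize}
\item[(i)] For every $\mu$, $\ \widehat\theta_T\to\theta$ almost surely.
\item[(ii)] Under (\ref{doubling}), and in particular under $(\mathcal S2)$,
\[P\left(T^2|\widehat\theta_T-\theta|>R\right)\le Ce^{-cR^{1/4}},\qquad1\le R\le T.\]
\item[(iii)] Under $(\mathcal S1)$, $\ \limsup_{T\to\infty}T^{-1}\log|\widehat\theta_T-\theta|\le-\sqrt{\theta^2-\beta^2}$ almost surely.
\end{itemize}
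\end{theorem}

The proof rests on three lemmas, established in the Appendix. Let $\mathcal D_T$ consist of the restrictions to $[0,T]$ of the smooth odd real functions supported in $[-T,T]$. For $\phi\in\mathcal D_T$ and $f\in\mathcal P$, put
\[F_\phi(z)=\int_0^T\phi(t)\frac{\sinh(t\sqrt z)}{\sqrt z}dt,\qquad M_f(y)=I\left(\zeta_{\lambda,T}f(y-T^2\lambda^2)\right).\]
Here $\zeta_\lambda=2\lambda\xi_\lambda$, and $\zeta_{\lambda,T}$ equals $\zeta_\lambda$ for $\lambda\ge1/T$ and $0$ otherwise. Let $\pi_T$ be the image of $\|\zeta_{\lambda,T}\|^2\mu(d\lambda)$ under $\lambda\mapsto x=T^2(\theta^2-\lambda^2)$. Then
\begin{equation}\label{varM}
\|M_f(y_0-h)\|^2=\int_{[0,\infty)}f(x-h)^2\pi_T(dx).
\end{equation}

\begin{lemma}\label{lemfilter}
For $f\in\mathcal P$ and $y\in\R$, we have $\phi_{f,y}\in\mathcal D_T$, $\ F_{\phi_{f,y}}(z)=f(y-T^2z)$, and
\[\|S_f(y)-M_f(y)\|\le CT^\gamma\int_y^\infty|f(x)|dx,\]
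where $C$ depends only on $G$ and $\mu(\R)$.
\end{lemma}

\begin{lemma}\label{lemp}
The functions $p,p^2,q$ belong to $\mathcal P$. For $x\ge0$, $|p(x)|\le\min(1,Ce^{-cx^{1/4}})$. The function $x\mapsto p(-x)$ increases strictly from $1$ on $[0,\infty)$, and $\log p(-x)\sim\frac12\sqrt x$ as $x\to\infty$.
\end{lemma}

\begin{lemma}\label{lempi}
(a) The mass of $\pi_T$ is at most $CT^{2\gamma}$, and $\liminf_T\pi_T([0,\varepsilon T^2])>0$ for all $\varepsilon>0$.

(b) Under (\ref{doubling}) there is $N$ such that, for large $T$ and all $x\ge1$,
\[\pi_T([0,1])\ge T^{-N},\qquad\pi_T([0,x])\le Cx^N\pi_T([0,1]).\]

(c) Under $(\mathcal S2)$, put $n_T^2=c_0\|\zeta_\theta\|^2(2\theta T^2)^{-\alpha-1}$. If $\vartheta_T\to\theta$ and $T^2\vartheta_T^2-y_T\to h$, then under $P^T_{\vartheta_T}$, for all $f,g\in\mathcal P$,
\[n_T^{-2}E\left(S_f(y_T)S_g(y_T)\right)\longrightarrow\int_0^\infty f(x-h)g(x-h)x^\alpha dx.\]
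\end{lemma}

\begin{proof}[Proof of Theorem \ref{thup}]
We may assume that $T$ is large. For centered Gaussian variables $Y,Y'$ with $\|Y'\|>0$,
\begin{equation}\label{gauss}
P(|Y'|\le\varepsilon\|Y'\|)\le\varepsilon,\qquad P(|Y|\ge|Y'|)\le2\left(\|Y\|/\|Y'\|\right)^{1/2}.
\end{equation}
The second bound follows from the first and Markov's inequality. Let $\Omega_T$ be the event that $|S_f(y)-M_f(y)|\le\tau_T/2$ for $f\in\{p,p^2\}$ and all integers $y\in[y_0/2,T^3]$. By Lemmas \ref{lemfilter} and \ref{lemp}, $P(\Omega_T^c)\le Ce^{-c\sqrt T}$.

Let $y=y_0+u$ be an integer with $u>0$. By (\ref{varM}) and Lemma \ref{lemp}, $\|M_{p^2}(y)\|\le Ce^{-cu^{1/4}}\|M_p(y)\|$. On $\Omega_T$, inequality (\ref{test}) implies $|M_{p^2}(y)|>|M_p(y)|$. This is a null event if $\|M_p(y)\|=0$, and otherwise (\ref{gauss}) applies. Summing over $y$, we get
\begin{equation}\label{over}
P(\widehat y>y_0+R)\le Ce^{-cR^{1/4}}+P(\Omega_T^c),\qquad R\ge1,
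\end{equation}
with absolute constants $c,C$.

Next let $y=y_0-h$ be an integer with $1\le h\le y_0/2$. If $\widehat y<y$, then (\ref{test}) fails at $y$. On $\Omega_T$ this forces $|M_{p^2}(y)|\le2|M_p(y)|$ or $|M_{p^2}(y)|\le4\tau_T$. Hence
\begin{equation}\label{under}
P(\widehat y<y_0-h)\le3\left(\frac{\|M_p(y)\|}{\|M_{p^2}(y)\|}\right)^{1/2}+\frac{4\tau_T}{\|M_{p^2}(y)\|}+P(\Omega_T^c).
\end{equation}

(i) Fix a small $\varepsilon>0$, and take $R=\varepsilon T^2$ and $h\in[R,R+1)$. By Lemma \ref{lempi}(a),
\[\|M_{p^2}(y)\|^2\ge c\,p(-h/2)^4=e^{(\sqrt2+o(1))\sqrt h},\qquad\|M_p(y)\|^2\le CT^{2\gamma}p(-h)^2=e^{(1+o(1))\sqrt h}.\]
So the bounds (\ref{over}) and (\ref{under}) are summable over integer $T$. Since $|y^*-\widehat y|\le2$, the Borel-Cantelli lemma proves (i).

(ii) Splitting the integral (\ref{varM}) at $2h$ and using Lemma \ref{lempi}(b), we find
\[\|M_p(y)\|^2\le Ch^Np(-h)^2\pi_T([0,1]),\qquad\mbox{while}\qquad\|M_{p^2}(y)\|^2\ge p(1-h)^4\pi_T([0,1]).\]
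The right side of (\ref{under}) is therefore at most $Ce^{-c\sqrt h}+Ce^{-cT^{1/3}}$. Combine this with (\ref{over}) and the inequality $\theta T^2|\widehat\theta_T-\theta|\le|\widehat y-y_0|+2$, valid for integer $T$.

(iii) Let $\zeta=I(\zeta_\theta1_{\{\lambda=\theta\}})$. If $y\ge y_0-2$ and $0<\lambda\le\beta$, then $y-T^2\lambda^2\ge\kappa^2T^2-2$. For such $y$ and $f\in\{p,p^2\}$, Lemmas \ref{lemfilter} and \ref{lemp} give
\[\|S_f(y)-\zeta f(y-y_0)\|\le Ce^{-c\sqrt T}.\]
Almost surely, for all large integers $T$, these differences are at most $\tau_T/2$ at all integers $y\in[y_0-2,T^3]$. Then (\ref{test}) fails for $y\ge y_0$, because $|p(y-y_0)|\le1$. It holds at $y=\lfloor y_0\rfloor-1$ for large $T$, because $p(y-y_0)\ge p(-1)>1$ and $\zeta\ne0$. Thus $y_0\in[\widehat y,\widehat y+2]$ eventually.

Put $k_0=\lceil\beta T\rceil$. For $k_0\le l\le T^2$, the variable $S_q(l^2)+(y_0-l^2)S_{p^2}(l^2)$ differs from
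\[I\left(T^2(\theta^2-\lambda^2)\,\zeta_{\lambda,T}\,p(l^2-T^2\lambda^2)^2\right)\]
by a term of norm $O(T^{\gamma+4})$. The integrand vanishes at $\lambda=\theta$, and $|p(l^2-T^2\lambda^2)|\le1$ for $0<\lambda\le\beta$. So the variable itself has norm $O(T^{\gamma+4})$. Almost surely, for large $T$, $y_0$ therefore lies in every $\mathcal I_l$ with $l\ge k_0$. It follows that $k\le k_0$, that both $y^*$ and $y_0$ lie in $\mathcal I_{k_0}$, and that
\[|y^*-y_0|\le2e^{\sqrt T}/|S_{p^2}(k_0^2)|.\]
Finally, $\|S_{p^2}(k_0^2)\|\ge\|\zeta\|\,p(k_0^2-y_0)^2-CT^\gamma=e^{\kappa T+o(T)}$. We conclude by (\ref{gauss}) with $\varepsilon=e^{-\sqrt T}$ and the Borel-Cantelli lemma.
\end{proof}

\subsection{Optimality and the limit experiment}
The lower bounds use one more assumption on the noise and one more on the spectrum.
\begin{itemize}
\item[$(\mathcal H3)$] There are $H>0$ and a continuous centered Gaussian process $\overline G$ with $\overline G_0=0$ such that $\int_0^tG_sds=\int_0^t(t-s)^{H-1/2}\overline G_sds$ for all $t$, and $\|\int\psi\,d\overline G\|^2\asymp\int_0^\infty\psi^2$ uniformly over step functions $\psi$.
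\item[$(\mathcal S3)$] (Band.) We have $\beta>0$, and the restriction of $\mu$ to $[0,\beta]$ has a density $\asymp(\beta-\lambda)^\alpha$, with $\alpha\ge-\frac12$.
\end{itemize}
Nothing is assumed about $\mu$ on $(-\infty,0)$.

To describe the limit experiment, let $V$ be the Hilbert-Schmidt operator on $L^2(0,1)$ with kernel $V(r,s)=\frac12r^{1/2-\alpha}s^{1/2+\alpha}1_{\{s<r\}}$. By induction, $V^{n+1}$ has kernel $V(r,s)((r^2-s^2)/4)^n/n!$. So the kernel of $e^{hV}-\Id$ is the Bessel series
\[V_h(r,s)=hV(r,s)\sum_{n\ge0}\frac{(h(r^2-s^2)/4)^n}{n!\,(n+1)!}.\]
For $h\in\R$ and a standard Brownian motion $B$, let $Q_h$ be the law of the process
\begin{equation}\label{limit}
Z_0=0,\qquad dZ_r=dB_r+\left(\int_0^rV_h(r,s)dB_s\right)dr,\qquad0\le r\le1.
\end{equation}
Thus $\int\varphi\,dZ=\int(e^{hV^*}\varphi)\,dB$ for $\varphi\in L^2(0,1)$.

\begin{theorem}\label{thlow}
Suppose that $(\mathcal H1)$--$(\mathcal H3)$ and $(\mathcal S3)$ are satisfied.
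\begin{itemize}
\item[(i)] Under $(\mathcal S1)$, let $\vartheta_T=\theta+T^{-2}e^{-\kappa T}$. The total variation distance between $P^T_\theta$ and $P^T_{\vartheta_T}$ tends to $0$. Hence, if $\kappa'>\sqrt{\theta^2-\beta^2}$, no estimator has error $O_P(e^{-\kappa'T})$ under both laws.
\item[(ii)] Under $(\mathcal S2)$, for every $L>0$, the Le Cam distance between the experiments
\[\left\{P^T_{\theta+h/(2\theta T^2)}:\ |h|\le L\right\}\qquad\mbox{and}\qquad\{Q_h:\ |h|\le L\}\]
tends to $0$. The laws $Q_h$ are mutually equivalent. Hence no estimator has error $o_P(T^{-2})$ under both $P^T_\theta$ and $P^T_{\theta+T^{-2}}$.
\end{itemize}
\end{theorem}

We refer to \cite{LC} for the Le Cam distance. Two lemmas, also proved in the Appendix, prepare the proof. Let $\mathcal B$ be the space of entire functions, real on $\R$, which satisfy (\ref{type}) and have finite norm $\|f\|_{\mathcal B}=(\int_0^\infty f(x)^2x^\alpha dx)^{1/2}$. Put $\mathcal T_hf=f(\cdot-h)$.

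\begin{lemma}\label{lemB}
There is a unitary map $\mathcal U:L^2(0,1)\to\mathcal B$ such that $\mathcal T_h\,\mathcal U=\mathcal Ue^{hV^*}$ for all $h$. Moreover, $\mathcal P$ is dense in $\mathcal B$.
\end{lemma}

For $\phi\in\mathcal D_T$, write $X(\phi)=\int_0^T\phi(t)X_tdt$, and similarly $X^\lambda(\phi)$. Define elements of $\mathfrak H$ by
\[(\Psi_\delta\phi)(\lambda)=X^{\lambda+\delta}(\phi),\qquad(\Delta_\delta\phi)(\lambda)=\zeta_{\lambda,T}\left[F_\phi((\lambda+\delta)^2)-F_\phi(\lambda^2)\right].\]
Under $P^T_{\theta+\delta}$, the covariance of $X(\phi)$ and $X(\psi)$ is $\langle\Psi_\delta\phi,\Psi_\delta\psi\rangle$. We equip $\mathcal D_T$ with $|\phi|_T=\|\Psi_0\phi\|$. For a linear map $D$ on $\mathcal D_T$, $\|D\|^2_\HS$ denotes the supremum of $\sum_j\|D\phi_j\|^2$ over orthonormal families $(\phi_j)$.

\begin{lemma}\label{lemHS}
Suppose that $(\mathcal H3)$ holds with $G=\overline G$, that $(\mathcal S3)$ holds, and that $\delta=\delta_T=O(T^{-2})$. Then $|\cdot|_T$ is a norm, and as $T\to\infty$:

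(a) Under $(\mathcal S1)$, $\ \|\Psi_\delta-\Psi_0\|_\HS=O(|\delta|T^{3/2}e^{\kappa T})$.

(b) Under $(\mathcal S2)$, if $2\theta T^2\delta\to h$, then
\[\|\Psi_\delta-\Psi_0-\Delta_\delta\|_\HS\to0,\qquad\limsup\|\Delta_\delta\|_\HS\le\|\mathcal T_h-\Id\|_\HS.\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thlow}]
Let $\overline X$ be built from $\overline G$ as $X$ is built from $G$. Since convolutions commute, $\int_0^tX_sds=\int_0^t(t-s)^{H-1/2}\overline X_sds$, whatever $\mu$ is. Both integral operators are injective on $L^2(0,T)$, so $X$ and $\overline X$ generate equivalent experiments. The process $\overline G$ satisfies $(\mathcal H1)$ and $(\mathcal H2)$, and we may assume that $G=\overline G$.

We use two standard facts on Gaussian laws on $\R^{\mathbb N}$ (see \cite{Bog}). Let $\Sigma$ be a positive bounded operator on $\ell^2$ with bounded inverse. If $\Sigma-\Id$ is Hilbert-Schmidt, then $\mathcal N(0,\Sigma)$ is equivalent to $\mathcal N(0,\Id)$. If $\|\Sigma_T-\Sigma\|_\HS\to0$, then $\mathcal N(0,\Sigma_T)\to\mathcal N(0,\Sigma)$ in total variation, since the relative entropy is $O(\|\Sigma_T-\Sigma\|^2_\HS)$. In particular, the laws $Q_h$ are equivalent, and $h\mapsto Q_h$ is continuous in total variation.

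Let $(\phi_j)$ be an orthonormal sequence in $\mathcal D_T$ whose span is dense in $L^2(0,T)$. The sequence $(X(\phi_j))$ determines the observed path. Under $P^T_{\theta+\delta}$ its law is $\mathcal N(0,\Sigma_T)$, where $\Sigma_T=(\langle\Psi_\delta\phi_i,\Psi_\delta\phi_j\rangle)_{i,j}$. Put $D=\Psi_\delta-\Psi_0$.

(i) We have $\|\Sigma_T-\Id\|_\HS\le2\|D\|_\HS+\|D\|_\HS^2$. For $\delta=T^{-2}e^{-\kappa T}$, this tends to $0$ by Lemma \ref{lemHS}(a).

(ii) Let $2\theta T^2\delta\to h$. Fix an orthonormal basis $(f_j)$ of $\mathcal B$ contained in $\mathcal P$, and let $\Lambda$ be the matrix of $\mathcal T_h-\Id$ in this basis. Put $\psi_j=n_T^{-1}\phi_{f_j,y_0}$. With $x=T^2(\theta^2-\lambda^2)$, Lemma \ref{lemfilter} gives, in $\mathfrak H$,
\[\Psi_0\psi_j=n_T^{-1}\zeta_{\lambda,T}f_j(x)+o(1),\qquad\Delta_\delta\psi_j=n_T^{-1}\zeta_{\lambda,T}\left[f_j(x-\eta_T(x))-f_j(x)\right].\]
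Here $\eta_T(x)=T^2(2\lambda\delta+\delta^2)$ is uniformly bounded and tends to $h$ for fixed $x$. Since $\|\zeta_\lambda\|^2\asymp\lambda$, assumptions $(\mathcal S2)$ and $(\mathcal S3)$ give
\begin{equation}\label{wT}
\pi_T(dx)=n_T^2w_T(x)dx,\qquad w_T(x)\le Cx^\alpha,\qquad w_T(x)\to x^\alpha\quad(x>0).
\end{equation}
By dominated convergence and Lemma \ref{lemHS}(b),
\[\langle\Psi_0\psi_i,\Psi_0\psi_j\rangle\to1_{\{i=j\}},\qquad\langle\Psi_0\psi_i,D\psi_j\rangle\to\Lambda_{ij}.\]
Now obtain $(\phi_j)$ by applying the Gram-Schmidt procedure to $\psi_1,\dots,\psi_{\lfloor T\rfloor}$ followed by a sequence of $\mathcal D_T$ that is dense in $L^2(0,T)$. This choice does not depend on $h$. The matrices $\Lambda_T=(\langle\Psi_0\phi_i,D\phi_j\rangle)_{i,j}$ converge entrywise to $\Lambda$. By Fatou's lemma, Bessel's inequality and Lemma \ref{lemHS}(b),
\[\|\Lambda\|^2_\HS\le\liminf\|\Lambda_T\|_\HS^2\le\limsup\sum_j\|D\phi_j\|^2\le\|\Lambda\|_\HS^2.\]
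Hence $\Lambda_T\to\Lambda$ in Hilbert-Schmidt norm. Moreover, the components of the vectors $D\phi_j$ orthogonal to all the $\Psi_0\phi_i$ have a Gram matrix $\Gamma_T$ whose trace tends to $0$. Consequently
\[\Sigma_T=(\Id+\Lambda_T)^*(\Id+\Lambda_T)+\Gamma_T,\qquad\left\|\Sigma_T-(\Id+\Lambda)^*(\Id+\Lambda)\right\|_\HS\to0.\]
By Lemma \ref{lemB}, the limit matrix has a bounded inverse, and it is the covariance under $Q_h$ of the variables
\begin{equation}\label{Zj}
Z^{(j)}=\int_0^1(\mathcal U^{-1}f_j)\,dZ,\qquad j\ge1,
\end{equation}
which determine $Z$. So the law of $(X(\phi_j))$ converges in total variation to that of $(Z^{(j)})$. This holds along any sequence with $2\theta T^2\delta\to h$, and $Q_h$ is continuous in $h$. The convergence is therefore uniform for $|h|\le L$.
\end{proof}

The limit experiment also gives the best constant. Let $\ell:\R\to[0,1]$ be continuous, even, nondecreasing on $[0,\infty)$ and not identically zero, with $\ell(0)=0$. Allowing randomized estimators, put
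\begin{align*}
\mathcal R_\alpha&=\sup_L\ \inf_{\mathbf t}\ \sup_{|h|\le L}E_{Q_h}\ell(\mathbf t-h),\\
\mathcal R(\theta^*)&=\sup_L\ \limsup_{T\to\infty}\ \sup_{|\vartheta-\theta|\le L/T^2}E_{P^T_\vartheta}\,\ell\left(2\theta T^2(\theta_T^*-\vartheta)\right).
\end{align*}

\begin{theorem}\label{thminimax}
Under $(\mathcal H1)$--$(\mathcal H3)$, $(\mathcal S2)$ and $(\mathcal S3)$, every estimator satisfies $\mathcal R(\theta^*)\ge\mathcal R_\alpha>0$. Conversely, for every $\varepsilon>0$ there is a randomized estimator, depending only on $\alpha$, $\ell$ and $\varepsilon$, such that $\mathcal R(\theta^*)\le\mathcal R_\alpha+\varepsilon$ whenever $(\mathcal H1)$, $(\mathcal H2)$ and $(\mathcal S2)$ hold.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{thlow}(ii). The constant is positive because $Q_0$ and $Q_h$ are equivalent, and $\ell(h/2)>0$ for large $h$.

For the converse, we work under $P^T_{\vartheta_T}$ with $\vartheta_T-\theta=O(T^{-2})$, and put $y_1=T^2\vartheta_T^2$. The bounds (\ref{over}) and (\ref{under}) hold with $y_1$ in place of $y_0$. By Lemmas \ref{lemfilter} and \ref{lempi}(c), along a subsequence on which $h$ converges, the ratio $\|M_p\|^2/\|M_{p^2}\|^2$ in (\ref{under}) tends to
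\[\int_0^\infty p(x-h)^2x^\alpha dx\Big/\int_0^\infty p(x-h)^4x^\alpha dx.\]
By Lemma \ref{lemp} this tends to $0$ as $h\to\infty$. So there is $R$, depending only on $\alpha$ and $\varepsilon$, with $\limsup P(|\widehat y-y_1|>R)\le\varepsilon$.

Put $L=R/\varepsilon$. Let $W$ be uniform on $[0,L]$ and independent of $X$, and let $[y]$ be the largest point of $W+L\mathbb Z$ not exceeding $y$. Then $\limsup P([\widehat y]\ne[y_1])\le2\varepsilon$.

In the limit experiment, choose $\mathbf t$ with values in $[-L,L]$ and risk at most $\mathcal R_\alpha+\varepsilon$ for $|h|\le L$. Under $Q_0$ the variables (\ref{Zj}) are independent and standard normal. By the law of large numbers, the ratios $Z^{(j)}/|Z^{(1)}|$ determine them almost surely. Hence $\mathbf t$ is a limit in $Q_0$-probability of continuous $[-L,L]$-valued functions $\mathbf t_n$ of the first $n$ ratios and of the randomizing variable. The family $\{Q_h:|h|\le L\}$ is compact in total variation and dominated by $Q_0$. So some $\mathbf t_n$ has risk at most $\mathcal R_\alpha+2\varepsilon$ for all $|h|\le L$.

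Evaluate $\mathbf t_n$ at the ratios $S_{f_j}([\widehat y])/|S_{f_1}([\widehat y])|$, and define $\theta_T^*\ge0$ by $T^2\theta_T^{*2}=\max([\widehat y]+\mathbf t_n,0)$. Replacing $[\widehat y]$ by $[y_1]$ changes the risk by at most $2\varepsilon+o(1)$. After this replacement, with $h_T=y_1-[y_1]\in[0,L]$,
\[2\theta T^2(\theta_T^*-\vartheta_T)=\mathbf t_n-h_T+o(1).\]
Condition on $W$, and apply Lemma \ref{lempi}(c) along subsequences on which $h_T$ converges. The conditional risk has upper limit at most $\mathcal R_\alpha+2\varepsilon$. Thus $\mathcal R(\theta^*)\le\mathcal R_\alpha+4\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{remark}
In the gap case we determine the optimal exponent, but not the subexponential factor. We make no optimality claim without $(\mathcal S3)$, for instance for a system of fixed finite dimension. The filters cancel terms of size $e^{\theta T}$, and we do not study the effect of discrete sampling on them.
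\end{remark}

\section{Applications to fractional Gaussian processes}
For a self-similar noise, all three assumptions can be read from one function. If $G$ is self-similar of index $H>0$, let $\sigma$ denote the spectral density of the stationary process $e^{-Ht}G_{e^t}$, when it exists.

\begin{lemma}\label{lemss}
If $\sigma(u)\asymp(1+|u|)^{-2H-1}$ on $\R$, then $(\mathcal H1)$--$(\mathcal H3)$ hold.
\end{lemma}
\begin{proof}
Write $G_t=\int t^{H+iu}\mathcal Z(du)$, where the random spectral measure $\mathcal Z$ has control measure $\sigma(u)du$. Assumption $(\mathcal H1)$ is clear, and $\|\xi_\lambda\|^2=\lambda^{-2H}\int|\Gamma(1+H+iu)|^2\sigma(u)du>0$. Put
\[b(u)=\frac{\Gamma(H+\frac12)\Gamma(\frac32+iu)}{\Gamma(H+1+iu)},\qquad\overline G_t=\int\frac{t^{1/2+iu}}{b(u)}\mathcal Z(du).\]
The beta integral gives $\int_0^t(t-s)^{H-1/2}s^{1/2+iu}ds=b(u)\int_0^ts^{H+iu}ds$, which yields the identity in $(\mathcal H3)$. By Stirling's formula, $\sigma(u)/|b(u)|^2\asymp(\frac14+u^2)^{-1}$. The right side is a multiple of the function $\sigma$ of Brownian motion. So every linear combination of values of $\overline G$ has a variance comparable to the Brownian one. This proves the second part of $(\mathcal H3)$, and Kolmogorov's criterion provides a continuous version of $\overline G$.
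\end{proof}

To compute $\sigma$ we use Plancherel's theorem for the Mellin transform. The covariance $\int_0^\infty\chi(\omega t)\chi(\omega s)\omega^{-2H-1}d\omega$ corresponds to
\begin{equation}\label{mellin}
\sigma(u)=\frac1{2\pi}\left|\int_0^\infty\chi(x)x^{z-1}dx\right|^2,\qquad z=-H+iu.
\end{equation}
For $0<H<1$ and $\chi(x)=1-\cos x$, $\sin x$, $1-e^{-x}$, the integral equals $-\Gamma(z)\cos\frac{\pi z}2$, $\Gamma(z)\sin\frac{\pi z}2$, $-\Gamma(z)$ respectively. Recall also that $|\Gamma(-H+iu)|^2\asymp(1+|u|)^{-2H-1}e^{-\pi|u|}$.

\subsection{Fractional Brownian motion}
Here the covariance is $R_H(t,s)=\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$.
\begin{proposition}\label{propfbm}
Fractional Brownian motion satisfies $(\mathcal H1)$--$(\mathcal H3)$ for every $H\in(0,1)$.
\end{proposition}
\begin{proof}
Up to a constant, $R_H$ is the sum of the covariances associated with $\chi=1-\cos$ and $\chi=\sin$. By (\ref{mellin}), $\sigma(u)=c|\Gamma(-H+iu)|^2\cosh\pi u$, and Lemma \ref{lemss} applies.
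\end{proof}

\subsection{Sub-fractional Brownian motion}
Here the covariance is $t^{2H}+s^{2H}-\frac12((t+s)^{2H}+|t-s|^{2H})$.
\begin{proposition}
Sub-fractional Brownian motion satisfies $(\mathcal H1)$--$(\mathcal H3)$ for every $H\in(0,1)$.
\end{proposition}
\begin{proof}
This is a multiple of the covariance associated with $\chi=1-\cos$. So $\sigma(u)=c|\Gamma(-H+iu)|^2(\cosh\pi u+\cos\pi H)$, and Lemma \ref{lemss} applies.
\end{proof}

\subsection{Bifractional Brownian motion}
Here the covariance is $R_{H,K}(t,s)=2^{-K}((t^{2H}+s^{2H})^K-|t-s|^{2HK})$, and the index of self-similarity is $HK$.
\begin{proposition}
Bifractional Brownian motion satisfies $(\mathcal H1)$--$(\mathcal H3)$ for every $(H,K)\in(0,1)^2$.
\end{proposition}
\begin{proof}
The decomposition of Lei and Nualart \cite{LN} reads
\[R_{H,K}(t,s)=2^{1-K}R_{HK}(t,s)-\frac{2^{-K}K}{\Gamma(1-K)}\int_0^\infty(1-e^{-xt^{2H}})(1-e^{-xs^{2H}})\frac{dx}{x^{1+K}}.\]
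By (\ref{mellin}), the last term contributes to $\sigma$ a multiple of $|\Gamma(-\frac K2+\frac{iu}{2H})|^2$, which decays exponentially. So $\sigma$ is continuous and of exact order $|u|^{-2HK-1}$ at infinity. It remains to show that $\sigma$ has no zero.

Since $|t-s|^{2H}=t^{2H}+s^{2H}-2R_H(t,s)$, the binomial series gives
\[R_{H,K}(t,s)=\sum_{n\ge1}c_nR_H(t,s)^n(t^{2H}+s^{2H})^{K-n},\qquad c_n>0.\]
Every term is a product of positive definite kernels. The contribution of the first term to $\sigma$ is the convolution of the positive density in Proposition \ref{propfbm} with a nonzero positive measure. Hence $\sigma>0$ everywhere.
\end{proof}

\subsection{The unstable stochastic heat equation}
Consider $\partial_tu=\Delta u+\theta u+\dot{\mathbf G}$ on $\R^d$, with $u(0,\cdot)=0$ and noise white in space. The sensor records $X_t=\int u(t,x)v(x)dx$.
\begin{proposition}
Let $G$ be one of the three processes above, and let $v\in L^1\cap L^2(\R^d)$ with $\int v\ne0$. Then
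\[T(\widetilde\theta_T-\theta)\overset{\rm law}{\longrightarrow}-\frac d4+\sqrt{\frac d8}\,\mathcal C(1),\qquad\widehat\theta_T-\theta=O_P(T^{-2}).\]
If moreover the Fourier transform $\widehat v$ has no zero in the ball $|k|\le\sqrt\theta$, then the rate $T^2$ is optimal, and Theorems \ref{thlow}(ii) and \ref{thminimax} hold with $\alpha=d/2-1$.
\end{proposition}
\begin{proof}
The measure $\mu$ is the image of $(2\pi)^{-d}|\widehat v(k)|^2dk$ under $k\mapsto\theta-|k|^2$, so a change of the reaction coefficient translates it. Its density at $\theta-x$ is
\[\tfrac12(2\pi)^{-d}x^{d/2-1}\int_{S^{d-1}}|\widehat v(\sqrt x\,\omega)|^2d\omega.\]
Since $\widehat v$ is continuous, this gives $(\mathcal S2)$, and also $(\mathcal S3)$ under the additional assumption.
\end{proof}

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lemfilter}]
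The function $\omega\mapsto\omega f(y+T^2\omega^2)$ is odd, entire, of exponential type at most $T$, and rapidly decreasing on $\R$. By the Paley-Wiener theorem and Fourier inversion, $\phi=\phi_{f,y}$ belongs to $\mathcal D_T$ and $\int_0^T\phi(t)\sin(\omega t)dt=\omega f(y+T^2\omega^2)$. This is the formula for $F_\phi$ on $(-\infty,0)$, and it extends by analyticity. From the definition of $\phi$,
\[\int_0^T|\phi(t)|dt\le\frac1{\pi T}\int_y^\infty|f(x)|dx.\]
By (\ref{basic}), $\|X_t^\lambda-\zeta_{\lambda,T}\sinh(\lambda t)/\lambda\|\le CT^\gamma$ for all $\lambda\in\R$ and $t\le T$. Integrate against $\phi(t)dt$ and take the norm in $\mathfrak H$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemp}]
Since $\sum b_j=\frac12$ and $|\sin w/w|\le e^{|w|}$, the product is entire and $|p(z)|\le e^{\sqrt{|z|}/2}$. For $x\ge0$ every factor has modulus at most $1$. At least $cx^{1/4}-1$ indices satisfy $b_j\sqrt x\ge e$, and the corresponding factors have modulus at most $1/e$. This gives the decay, and shows that $p,p^2,q\in\mathcal P$.

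Finally, $p(-u^2)=\prod_j\sinh(b_ju)/(b_ju)$ is strictly increasing in $u\ge0$. Each quantity $u^{-1}\log(\sinh(b_ju)/(b_ju))$ lies in $[0,b_j]$ and tends to $b_j$ as $u\to\infty$. Dominated convergence gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lempi}]
The function $\lambda\mapsto\|\zeta_\lambda\|$ is continuous and positive on $(0,\infty)$, and $\|\zeta_{\lambda,T}\|\le CT^\gamma$ for $\lambda\le2\theta$. Since $\theta\in\operatorname{supp}\mu$, this proves (a).

Put $m(r)=\mu([\theta-r,\theta])$. Under (\ref{doubling}) there is $n$ with $m(xr)\le Cx^nm(r)$ for $x\ge1$. In particular $m(T^{-2})\ge cT^{-2n}$. For $1\le x\le\frac34\theta^2T^2$ we have $\pi_T([0,x])\asymp m(x/T^2)\le Cx^nm(T^{-2})$. For larger $x$ we have $\pi_T([0,x])\le CT^{2\gamma}\le Cx^{\gamma+n}m(T^{-2})$. This proves (b).

For (c), form $\pi_T$ from the translate of $\mu$ with top $\vartheta_T$, using $x=T^2(\vartheta_T^2-\lambda^2)$. For a small $\varepsilon>0$, a change of variables shows that $n_T^{-2}\pi_T$ has on $[0,\varepsilon T^2]$ a density which is at most $Cx^\alpha$ and tends to $x^\alpha$. The rest of $\pi_T$, and the errors in Lemma \ref{lemfilter}, contribute less than any power of $1/T$. We conclude by dominated convergence.
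\end{proof}

\begin{proof}[Proof of Lemma \ref{lemB}]
Let $J_\alpha$ be the Bessel function. Put $e_r(x)=\sqrt{r/2}\,x^{-\alpha/2}J_\alpha(r\sqrt x)$, which is entire in $x$, and $\mathcal U\varphi=\int_0^1\varphi(r)e_r\,dr$.

We use the Paley-Wiener theorem for the Hankel transform \cite{Gri}. For $\alpha\ge-\frac12$, the even entire functions $g$ of exponential type at most $1$ with $u^{\alpha+1/2}g(u)\in L^2(0,\infty)$ are exactly the functions $u^{-\alpha}\int_0^1\varphi(r)\sqrt rJ_\alpha(ru)dr$ with $\varphi\in L^2(0,1)$. Together with Plancherel's formula for this transform and the substitution $x=u^2$, this shows that $\mathcal U$ is unitary onto $\mathcal B$.

Bessel's equation reads $-\partial_r^2e_r+(\alpha^2-\frac14)r^{-2}e_r=xe_r$. Repeated integration by parts gives $\mathcal U\varphi\in\mathcal P$ for $\varphi\in C_c^\infty(0,1)$. So $\mathcal P$ is dense.

The identities $(w^{-\alpha}J_\alpha)'=-w^{-\alpha}J_{\alpha+1}$ and $(w^{\alpha+1}J_{\alpha+1})'=w^{\alpha+1}J_\alpha$ give
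\[-\partial_xe_r(x)=\tfrac12r^{1/2-\alpha}\int_0^rs^{1/2+\alpha}e_s(x)ds.\]
Thus $e_\cdot(x-h)=e^{hV}e_\cdot(x)$ in $L^2(0,1)$, which means that $\mathcal T_h\,\mathcal U=\mathcal Ue^{hV^*}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemHS}]
The integral $\int\psi\,dG$ extends to $\psi\in L^2(0,\infty)$, with variance $\asymp\int\psi^2$. Write $F=F_\phi$ and $a=2\alpha+1\ge0$.

\medskip\noindent\emph{Step 1: a lower bound for $|\phi|_T$.} Define
\[k^-_\lambda(t,s)=e^{\lambda(t-s)}1_{\{s<t\}},\qquad k_\lambda^+(t,s)=e^{-\lambda(t+s)}-e^{-\lambda(s-t)}1_{\{s\ge t\}}.\]
Then $X_t^\lambda=\int k_\lambda^-(t,s)dG_s$. For $\lambda>0$ we have $\xi_\lambda=\int e^{-\lambda s}dG_s$ and
\[k_\lambda^-(t,s)=2\sinh(\lambda t)e^{-\lambda s}+k_\lambda^+(t,s).\]
Direct integration gives $\int_0^\infty k_\lambda^+(t,s)e^{-\lambda s}ds=0$ and
\[\int_0^\infty k^+_\lambda(t,s)k^+_\lambda(t',s)ds=\frac{e^{-\lambda|t-t'|}-e^{-\lambda(t+t')}}{2\lambda}=\frac2\pi\int_0^\infty\frac{\sin\omega t\,\sin\omega t'}{\omega^2+\lambda^2}d\omega.\]
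Hence, uniformly in $\lambda>0$,
\begin{equation}\label{split}
\|X^\lambda(\phi)-\zeta_\lambda F(\lambda^2)\|^2\asymp N_\lambda:=\int_0^\infty\frac{\omega^2F(-\omega^2)^2}{\omega^2+\lambda^2}d\omega,\qquad\|X^\lambda(\phi)\|^2\asymp\lambda F(\lambda^2)^2+N_\lambda.
\end{equation}
By $(\mathcal S3)$, $\int_0^\beta(\omega^2+\lambda^2)^{-1}\mu(d\lambda)\ge c/(\omega(1+\omega))$. Integrating (\ref{split}) over $(0,\beta)$, we obtain
\begin{equation}\label{lower}
\int_0^\beta F(\lambda^2)^2(\beta-\lambda)^\alpha\lambda\,d\lambda+\int_0^\infty F(-\omega^2)^2\frac{\omega\,d\omega}{1+\omega}\le C|\phi|_T^2.
\end{equation}
In particular $|\cdot|_T$ is a norm.

We draw two consequences. First, substitute $u^2=\beta^2-\lambda^2$ and $u^2=\beta^2+\omega^2$ in the two integrals. For $g(u)=F(\beta^2-u^2)$, this gives
\begin{equation}\label{weighted}
\int_\R g(u)^2\min(|u|,1)^adu\le C|\phi|_T^2.
\end{equation}
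Second, let $\chi$ be a Lipschitz function on $[0,T]$ with $\chi(0)=0$. Extend it by $\chi(2T-t)$ on $[T,2T]$ and by $0$ afterwards. The sine transform of $\phi$ is $\omega F(-\omega^2)$, and $\omega^2/(1+\omega^2)\le2\omega/(1+\omega)$. So Parseval's identity, the Cauchy-Schwarz inequality and (\ref{lower}) give
\begin{equation}\label{dual}
\left|\int_0^T\phi\chi\,dt\right|^2\le C|\phi|_T^2\int_0^T(\chi^2+\chi'^2)dt.
\end{equation}

\medskip\noindent\emph{Step 2: pointwise bounds.} We claim that for $j=0,1$ and complex $z$ with $|z|\le2\theta+1$,
\begin{equation}\label{point}
|F^{(j)}(\beta^2-z^2)|^2\le CT^{1+2j}(|z|+1/T)^{-a-2j}e^{2T|\im z|}|\phi|_T^2.
\end{equation}
The function $g$ is even, entire, of exponential type at most $T$, and rapidly decreasing on $\R$. So it is bounded on horizontal strips, and $e^{iTz}g(z)$ belongs to the Hardy space $\mathbb H^2$ of the upper half-plane. On that half-plane, $O(z)=(z/(z+i))^{a/2}$ is bounded and analytic, with $|O(z)|^2\asymp\min(|z|,1)^a$. By (\ref{weighted}), the $\mathbb H^2$ norm of $e^{iTz}g(z)O(z)$ is at most $C|\phi|_T$. Its value at $z$ is therefore at most $C|\phi|_T/\sqrt{\im z}$ in modulus. Since $g$ is even, we get for $|\im z|\ge1/T$
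\[|g(z)|^2\le CT\min(|z|+1/T,1)^{-a}e^{2T|\im z|}|\phi|_T^2.\]
The maximum principle for the bounded function $g(z)O(z+2i/T)$ extends this bound to the strip $|\im z|\le1/T$. This proves (\ref{point}) for $j=0$.

For $j=1$ and $|z|\ge1/T$, use $F'(\beta^2-z^2)=-g'(z)/(2z)$ and Cauchy's estimate on a disc of radius $1/(2T)$. For $|z|<1/T$, use the maximum principle again.

\medskip\noindent\emph{Step 3: the effect of a translation.} Put
\[D^\pm_\lambda\phi=\int_0^\infty\left(\int_0^T\phi(t)\,\partial_\lambda k_\lambda^\pm(t,s)dt\right)dG_s.\]
The $\lambda$-component of $(\Psi_\delta-\Psi_0-\Delta_\delta)\phi$ equals
\begin{equation}\label{rest}
\begin{cases}
\displaystyle\int_\lambda^{\lambda+\delta}D^-_{\lambda'}\phi\,d\lambda',&\lambda<1/T,\\[3mm]
\displaystyle\int_\lambda^{\lambda+\delta}D^+_{\lambda'}\phi\,d\lambda'+(\zeta_{\lambda+\delta}-\zeta_\lambda)F((\lambda+\delta)^2),\quad&\lambda\ge1/T.
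\end{cases}
\end{equation}
The kernels
\[\partial_\lambda k_\lambda^-=(t-s)_+e^{\lambda(t-s)},\qquad\partial_\lambda k_\lambda^+=(s-t)_+e^{-\lambda(s-t)}-(t+s)e^{-\lambda(t+s)}\]
are Lipschitz in $t\in[0,T]$ and vanish at $t=0$. Put $l_\lambda=\min(T,1/|\lambda|)$. Apply (\ref{dual}) for each $s$, use Bessel's inequality, and integrate in $s$. For large $T$, and for the sign and the values $\lambda'$ occurring in (\ref{rest}), this gives
\[\|D^\pm_{\lambda'}\|_\HS^2\le CT(l_\lambda^3+l_\lambda).\]
Since $\mu(\{0\})=0$, dominated convergence gives $\int T(l_\lambda^3+l_\lambda)\mu(d\lambda)=o(T^4)$. So the integrals in (\ref{rest}) define a map into $\mathfrak H$ of Hilbert-Schmidt norm $o(|\delta|T^2)$.

Now let $1/T\le\lambda\le\beta$ and $u=\sqrt{\beta^2-\lambda^2}$. If $|\lambda'-\lambda|\le|\delta|$, then $\lambda'^2=\beta^2-z^2$ for some $z$ with $|z-u|\le C/T$. By (\ref{point}),
\begin{equation}\label{band}
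|F^{(j)}(\lambda'^2)|^2\le CT^{1+2j}(u+1/T)^{-a-2j}|\phi|_T^2,\qquad j=0,1.
\end{equation}
We have $\|\zeta_{\lambda+\delta}-\zeta_\lambda\|^2\le C\delta^2/\lambda\le C\delta^2T$ and $\int_0^\beta u^{-a}\mu(d\lambda)<\infty$. So on $\{\lambda\le\beta\}$ the last term of (\ref{rest}) has Hilbert-Schmidt norm $O(|\delta|T)$. Under $(\mathcal S2)$ we have $\beta=\theta$, and the first assertion of (b) follows.

Since $\|\zeta_\lambda\|^2\mu(d\lambda)\le Cu^adu$ on the band, (\ref{band}) also gives
\[\|1_{\{\lambda\le\beta\}}\Delta_\delta\|_\HS^2\le C\delta^2T^3\int_0^\beta\frac{du}{(u+1/T)^2}\le C\delta^2T^4.\]
Under $(\mathcal S1)$, only the atom at $\theta$ remains. If $|\lambda'-\theta|\le|\delta|$, then $\lambda'^2=\beta^2-z^2$ with $z=i\kappa+O(T^{-2})$. By (\ref{point}), $|F(\lambda'^2)|+|F'(\lambda'^2)|\le CT^{3/2}e^{\kappa T}|\phi|_T$. Adding the contributions proves (a).

\medskip\noindent\emph{Step 4: the sharp bound at the edge.} Assume $(\mathcal S2)$, and put $f_\phi(x)=n_TF_\phi(\theta^2-x/T^2)$. With $\eta_T$ as in the proof of Theorem \ref{thlow}, (\ref{wT}) and Bessel's inequality give
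\[\|\Delta_\delta\|_\HS^2\le\int_0^{\theta^2T^2-1}d_T(x)w_T(x)dx,\qquad d_T(x)=\sup_{|\phi|_T\le1}\left|f_\phi(x-\eta_T(x))-f_\phi(x)\right|^2.\]
Since $n_T^2\asymp T^{-a-1}$, (\ref{band}) bounds the integrand by the integrable function $Cx^\alpha(1+x)^{-\alpha-3/2}$.

Take any $\phi_T\in\mathcal D_T$ with $|\phi_T|_T\le1$. By (\ref{point}), $|f_{\phi_T}(z)|\le Ce^{\sqrt{|z|}}$ for $|z|\le T^2$. So every sequence $T\to\infty$ has a subsequence along which $f_{\phi_T}$ converges locally uniformly to an entire function $f$ satisfying (\ref{type}). Fix $R>0$. The modes $\lambda>0$ with $x\le R$ form an interval shrinking to $\theta$, whose $\mu$-measure tends to $0$. On this interval $N_\lambda\le C$, by (\ref{lower}). The first part of (\ref{split}) and the triangle inequality in $\mathfrak H$ therefore give
\[\left(\int_0^Rf_{\phi_T}(x)^2w_T(x)dx\right)^{1/2}\le|\phi_T|_T+o(1).\]
Letting $T\to\infty$ and then $R\to\infty$, we find that $f\in\mathcal B$ and $\|f\|_{\mathcal B}\le1$. Consequently, for each $x>0$ and any orthonormal basis $(f_j)$ of $\mathcal B$,
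\[\limsup_{T\to\infty}d_T(x)\le\sup_{\|f\|_{\mathcal B}\le1}|f(x-h)-f(x)|^2=\sum_j|f_j(x-h)-f_j(x)|^2.\]
The integral of the right side against $x^\alpha dx$ is $\|\mathcal T_h-\Id\|_\HS^2$. The reverse Fatou lemma completes the proof of (b).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AR} R. Altmeyer and M. Rei{\ss}, Nonparametric estimation for linear SPDEs from local measurements, \emph{Ann. Appl. Probab.} 31 (2021), 1--38.
\bibitem{BL} G. K. Basak and P. Lee, Asymptotic properties of an estimator of the drift coefficients of multidimensional Ornstein-Uhlenbeck processes that are not necessarily stable, arXiv:0805.4535.
\bibitem{BEO} R. Belfadli, K. Es-Sebaiy and Y. Ouknine, Parameter estimation for fractional Ornstein-Uhlenbeck processes: non-ergodic case, arXiv:1102.5491.
\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.
\bibitem{EEO} M. El Machkouri, K. Es-Sebaiy and Y. Ouknine, Least squares estimator for non-ergodic Ornstein-Uhlenbeck processes driven by Gaussian processes, arXiv:1507.00802.
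\bibitem{FTM} M. K. S. Faradonbeh, A. Tewari and G. Michailidis, Finite time identification in unstable linear systems, arXiv:1710.01852.
\bibitem{GG} S. Gaudlitz and H. M. G\"okalp, Parameter estimation in a fully coupled partially observed Ornstein-Uhlenbeck process, arXiv:2606.30443.
\bibitem{GN} A. Goldenshluger and A. Nemirovski, On spatially adaptive estimation of nonparametric regression, \emph{Math. Methods Statist.} 6 (1997), 135--170.
\bibitem{Gri} J. L. Griffith, Hankel transforms of functions zero outside a finite interval, \emph{J. Proc. Roy. Soc. New South Wales} 89 (1955), 109--115.
\bibitem{HR} M. Huebner and B. L. Rozovskii, On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's, \emph{Probab. Theory Related Fields} 103 (1995), 143--163.
\bibitem{Ing} A. E. Ingham, A note on Fourier transforms, \emph{J. London Math. Soc.} 9 (1934), 29--32.
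\bibitem{KW} J. Kuczy\'nski and H. Wo\'zniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, \emph{SIAM J. Matrix Anal. Appl.} 13 (1992), 1094--1122.
\bibitem{LC} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}, Springer, 1986.
\bibitem{LN} P. Lei and D. Nualart, A decomposition of the bifractional Brownian motion and some applications, \emph{Statist. Probab. Lett.} 79 (2009), 619--624.
\bibitem{Lep} O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, \emph{Theory Probab. Appl.} 35 (1990), 454--466.
\bibitem{LL} N. Lin and S. V. Lototsky, Second-order continuous-time non-stationary Gaussian autoregression, arXiv:1206.1379.
\bibitem{Lu} Y. Lu, Parameter estimation of non-ergodic Ornstein-Uhlenbeck, arXiv:2207.13355.
\bibitem{Lub} D. S. Lubinsky, Universality limits at the hard edge of the spectrum for measures with compact support, \emph{Int. Math. Res. Not.} (2008).
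\bibitem{Mar} V. A. Marchenko, \emph{Sturm-Liouville Operators and Applications}, Birkh\"auser, 1986.
\bibitem{Tan} K. Tanaka, Maximum likelihood estimation for the non-ergodic fractional Ornstein-Uhlenbeck process, \emph{Stat. Inference Stoch. Process.} 18 (2015), 315--332.
\bibitem{Zaf} P. Zaffaroni, Contemporaneous aggregation of linear dynamic models in large economies, \emph{J. Econometrics} 120 (2004), 75--102.
\end{thebibliography}

\end{document}
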